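\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}\ }

\title{On the profit that undesirable goods cannot extract
in multidimensional screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist with quadratic costs faces agents with linear utilities, whose tastes have a fixed positive continuous density on a rectangle of $\R^d$. He may add $k$ costless undesirable qualities to his goods, and the agents' aversions to them lie in a set $B$. We study his smallest loss relative to the first best, over all joint distributions of tastes and aversions. Up to constants depending on $k$ and on the taste density, it is the reciprocal of the number of unit cubes needed to cover $\log B$. For $B=[1,e^L]^k$ it is therefore of order $L^{-k}$, whereas aversions that increase stochastically with tastes leave a loss at least of order $1/L$. When $d=1$ or $k=1$, the smallest loss is asymptotic to $\zeta_k(\int\sqrt\rho)^2L^{-k}$. Here $\rho$ is the density of the first-best surplus, $\zeta_k$ depends only on $k$, and $\zeta_1=1$.
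\end{abstract}

\noindent{\bf Keywords:} adverse selection, nonlinear pricing, costly screening, surplus extraction, quantization.

\section{Introduction}

In the screening models of Mussa \& Rosen \cite{MR}, Armstrong \cite{A96} and Rochet \& Chon\'e \cite{RC}, private information keeps a monopolist from collecting the whole surplus. Lachapelle \& Santambrogio \cite{LS} asked whether he can recover part of it through a characteristic, such as risk, that costs nothing and that buyers dislike. They proved that he cannot if aversion is independent of taste, and that he can for suitable joint distributions. Their examples come from a first variation, which gives the sign of the gain but not its size. We keep the distribution of tastes fixed, as they do, and ask how far such examples can be pushed. How close to the first best can the seller come? What dependence between tastes and aversions brings him there?

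Much of the related literature concerns whether a wasteful instrument is used at all. This is the question of Deneckere \& McAfee \cite{DM} for damaged goods. Yang \cite{Y1} allows several costly instruments next to a scalar productive one. He shows that they are useless if higher types are stochastically less averse, and gives a partial converse; further conditions are in \cite{Y2}. Liu, Shan \& Wang \cite{LSW} characterize the optimal use of waiting time for selling an indivisible item, and compare it with simpler schemes. That a non-price instrument may yield almost the whole surplus is known in other models: T\'obi\'as \cite{T} obtains this with delayed delivery to an impatient buyer. To our knowledge, matching bounds on the distance to the first best in terms of the set of aversions are new, even for one undesirable quality.

We work with the linear utilities and quadratic cost of \cite{LS}, with a positive continuous density of tastes on a rectangle, and with $k\ge1$ undesirable qualities. The smallest possible loss turns out to be comparable to $1/n(B)$, where $n(B)$ counts the unit cubes that the set of aversions meets on a logarithmic scale (Theorem \ref{cover}). For large cubes of aversions we find the asymptotic equivalent when tastes are scalar or when $k=1$ (Theorem \ref{sharp}). The latter case covers the model of \cite{LS} in every dimension (Corollary \ref{orig}). The lower bounds hold for every joint distribution, and the upper bounds are examples.

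The idea is as follows. Agents with comparable aversions cannot be separated cheaply, so at most about $n(B)$ classes of agents can be told apart. To use that many, we must list the classes by increasing surplus so that a later class is more averse than an earlier one to at least one quality. The ratio of the aversions must also be proportional to the distance in the list, because distant classes gain more by imitation. In a cube of side $L$, a monotone list meets only about $kL$ unit cubes. A row-by-row list meets all of them, but puts some neighbours $L$ places apart. We use the order of Lebesgue's space-filling curve, also called the Morton order \cite{Mo}, on a Cantor-like set of positive density. The construction recalls Whitney's example \cite{Wh}. We also borrow integration along rays and cost-based two-part tariffs from Armstrong \cite{A96,A99}. The passage from a model problem to a general density follows the pattern of Zador's theorem in quantization \cite{GL}.

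Section \ref{model} presents the problem and the results, and Section \ref{general} treats arbitrary sets of aversions. Sections \ref{oneD} and \ref{multiD} deal with the constant, for scalar and multidimensional tastes. Section \ref{concl} concludes.

\section{The extended problem and its loss}\label{model}

\step{General setting}
Tastes $\theta$ lie in a bounded open rectangle $\Omega\subset\R^d_+$ with edges parallel to the axes. Their probability density $f$ is continuous and positive on $\overline\Omega$. Aversions $\beta$ lie in a nonempty Borel set $B\subset(0,\infty)^k$; in \cite{LS}, $k=1$ and $\beta=-\alpha$. A \emph{population} is a probability measure $h$ on $\Omega\times B$ with $\theta$-marginal $f$. A good $(x,y)\in\R^d_+\times\R^k_+$ costs $C(x)=\frac12|x|^2$. Sold at price $t$, it gives the utility $\theta\cdot x-\beta\cdot y-t$. Coordinates in $\R^k$ carry a superscript $c$. Logarithms of vectors, and inequalities between vectors, are taken coordinatewise.

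A \emph{mechanism} assigns a contract $(x,y,t)$ to each agent $(\theta,\beta)$ in a Borel way. Her utility $w$ from this contract must be nonnegative, and no agent $(\theta',\beta')$ may prefer it to her own:
\begin{equation}\label{IC}
w'\ge w+(\theta'-\theta)\cdot x-(\beta'-\beta)\cdot y .
\end{equation}
The seller maximizes $\int(t-C(x))\,dh$. For $k=1$ this is the extended problem of \cite{LS}.

\step{The loss}
The first-best profit on an agent is $S(\theta)=\frac12|\theta|^2$. We write $(s_-,s_+)$ for the range of $S$ and $\rho$ for its density under $f$. The seller falls short of $S$ by
\begin{equation}\label{loss}
\ell:=S(\theta)-(t-C(x))=\tfrac12|\theta-x|^2+w+\beta\cdot y ,
\end{equation}
a sum of three nonnegative terms: distortion, rent and waste. Set
\[
\Delta(h)=\inf_{\text{mechanisms}}\int\ell\,dh,\qquad
\Delta(B)=\inf_{\text{populations}}\Delta(h).
\]
Thus $\int Sf-\Delta(B)$ is the supremum of the profit over all examples with tastes $f$ and aversions in $B$. Multiplying $\beta^c$ and dividing $y^c$ by the same positive number changes nothing, so only ratios of aversions matter.

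In polar coordinates $\theta=r\omega$ we put $q_\omega(r)=r^{d-1}f(r\omega)$, extended by zero outside $\Omega$. The measure $d\omega$ is the surface measure, or the counting measure if $d=1$. Given $h$, we fix conditional laws $h_\theta$ of $\beta$ given $\theta$. The agents on a ray are distributed according to $\mu_\omega=q_\omega(r)\,dr\,h_{r\omega}(d\beta)$, and $h=\int\mu_\omega\,d\omega$.

\step{Main results}
Let $n(B)$ be the number of unit cubes $\nu+[0,1)^k$, $\nu\in\Z^k$, that meet $\log B$. We read $1/\infty$ as $0$.

\begin{thm}\label{cover}
There is $K_f>0$, depending only on $f$, such that for all $k$ and $B$
\[
\frac{K_f}{n(B)}\le\Delta(B)\le\frac{2(3k+1)^k(s_+-s_-)}{n(B)} .
\]
If $B$ is open, this remains true when only populations with a density are allowed.
\end{thm}

For the cubes $B_L=[1,e^L]^k$ we can be more precise. Define
\[
H(f)=\Big(\int\sqrt{\rho(s)}\,ds\Big)^2,\qquad
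H_0(f)=\int\Big(\int\sqrt{rq_\omega(r)}\,dr\Big)^2d\omega .
\]
Since $r\rho(r^2/2)=\int q_\omega(r)\,d\omega$, these numbers agree when $d=1$.

\begin{thm}\label{sharp}
There are constants $\zeta_k$, depending only on $k$, with $\zeta_1=1$ and $\frac14(k/e)^k\le\zeta_k\le2(3k+1)^k$, such that
\[
\zeta_kH_0(f)\le\liminf_{L\to\infty}L^k\Delta(B_L)
\le\limsup_{L\to\infty}L^k\Delta(B_L)\le\zeta_kH(f).
\]
If $d=1$ or $k=1$, then $L^k\Delta(B_L)\to\zeta_kH(f)$. The same holds when only populations with a density are allowed.
\end{thm}

The lower bound on $\zeta_k$ shows that the factor $(3k+1)^k$ in Theorem \ref{cover} is optimal up to a factor exponential in $k$. In the setting of \cite{LS}, which also considers a linear cost for $y$, we obtain the following.

\begin{coro}\label{orig}
Let $k=1$, let the utility be $\theta\cdot x+\alpha y-t$ with $\alpha\in[-\kappa,0]$, $\kappa>0$, and let the cost be $C(x)+\lambda y$. The supremum of the profit over joint densities with $\theta$-marginal $f$ equals $\int Sf$ if $\lambda=0$. As $\lambda\downarrow0$, it equals
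\[
\int Sf-\frac{H(f)+o(1)}{\log(1/\lambda)} .
\]
\end{coro}

\begin{proof}
For $\lambda=0$, apply Theorem \ref{cover} to $B=(0,\kappa)$, for which $n(B)=\infty$. For $\lambda>0$, replace $t$ by $t-\lambda y$ and put $\beta=\lambda-\alpha\in[\lambda,\lambda+\kappa]$. Theorem \ref{sharp} applies with $L=\log(1+\kappa/\lambda)$.
\end{proof}

For the uniform density on $(1,2)$ used in \cite{LS}, the profit without undesirable goods is $2/3$, while $\int Sf=7/6$ and $H(f)=\frac49(9-4\sqrt2)$.

\step{Two-part tariffs}
All our examples come from the next proposition, in which the dimension $d$ plays no role.

\begin{prop}\label{tariff}
Let $s_-=s_0<\dots<s_N=s_+$. For $0\le j<N$, let $\beta_j\in B$, $y_j\in\R^k_+$ and $u_j\ge0$ satisfy
\begin{equation}\label{down}
u_j-u_i+(\beta_j-\beta_i)\cdot y_i>s_j-s_i\qquad(i<j).
\end{equation}
Then there are a population and a mechanism such that, almost surely,
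\[
\ell\le s_{j+1}-s_j+u_j+\beta_j\cdot y_j
\quad\text{whenever } S(\theta)\in[s_j,s_{j+1}).
\]
If the $\beta_j$ are interior to $B$, the population may be given a density.
\end{prop}

\begin{proof}
Define the fees $t_j=s_j-u_j-\beta_j\cdot y_j$. Then \eqref{down} reads
$t_j+\beta_j\cdot y_j<t_i+\beta_j\cdot y_i$. Call $j$ a \emph{record} if $t_j>t_i$ for all $i<j$. The seller offers the zero contract and, for each record $i$, the tariff made of all contracts $(x,y_i,C(x)+t_i)$, $x\in\R^d_+$. Under tariff $i$, an agent takes $x=\theta$, obtains $S(\theta)-t_i-\beta\cdot y_i$, and leaves the profit $t_i$. Ties are broken in favour of buying, and then of the largest index. These choices define a mechanism.

Let $j^*$ be the last record not exceeding $j$, so that $t_{j^*}\ge t_j$. Give the aversion $\beta_{j^*}$ to the agents with $S(\theta)\in[s_j,s_{j+1})$. Tariff $j^*$ gives them $S(\theta)-s_{j^*}+u_{j^*}\ge0$, and every earlier tariff gives strictly less. Hence they choose a record $i\ge j^*$, and $\ell=S-t_i\le s_{j+1}-t_j$.

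To get a density, spread their aversion uniformly over a small cube with upper corner $\beta_{j^*}$. Tariff $j^*$ remains acceptable, and the finitely many strict preferences persist.
\end{proof}

\section{How much the principal must lose: arbitrary sets of aversions}\label{general}

We begin with the list described in the introduction.

\begin{lem}\label{order}
For each integer $\gamma\ge1$ there is an increasing map $P:\N\to\N$, with $P(i)\le(\gamma+k)i$, such that every finite subset of $P(\N)^k$ can be listed as $\nu_0,\nu_1,\dots$ with
\begin{equation}\label{sep}
\max_c e^{\nu_j^c-\nu_i^c}\ge2^{-k}e^\gamma(j-i)\qquad(i<j).
\end{equation}
\end{lem}

\begin{proof}
Let $v(i)$ be the exponent of $2$ in $i$. Put $P(0)=0$ and $P(i)-P(i-1)=\gamma+kv(i)$. The bound on $P$ follows from $v(1)+\dots+v(i)\le i$.

For $a\in\N^k$, let $a^c_p$ be the coefficient of $2^p$ in the binary expansion of $a^c$. Interleave these digits:
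\[
Z(a)=\sum_{p\ge0}\sum_{c=1}^k a^c_p\,2^{kp+c-1}.
\]
The map $Z$ is injective. Suppose that $Z(a)<Z(b)$, and let $(p,c)$ label the leading digit in which they differ. Then $Z(b)-Z(a)<2^{k(p+1)}$. Moreover $a^c$ and $b^c$ have the same digits above $p$, while $a^c_p=0$ and $b^c_p=1$. So $(a^c,b^c]$ contains a multiple of $2^p$, and
\[
e^{P(b^c)-P(a^c)}\ge e^{\gamma+kp}\ge2^{-k}e^\gamma\,(Z(b)-Z(a)).
\]
List the points $(P(a^1),\dots,P(a^k))$ of the subset by increasing $Z(a)$. Differences of ranks are at most the differences of $Z$, which gives \eqref{sep}.
\end{proof}

The gaps of $P(\N)$ are unbounded, but the large ones are so rare that $P(\N)^k$ has positive density. This is why no logarithmic factor is lost.

\begin{proof}[Proof of Theorem \ref{cover}]
We first build the example and then show that no population does much better.

\step{Choice of the aversions}
Let $V\subset\Z^k$ consist of $n$ points $\nu$ whose unit cubes meet $\log B$. We take $n=n(B)$ if this is finite, and $n$ arbitrarily large otherwise. Let $D$ be the $\ell^\infty$-diameter of $V$, and use Lemma \ref{order} with $\gamma=2k+1$.

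There are $nm^k$ pairs $(\nu,\nu')\in V\times P(\{0,\dots,m-1\})^k$, and $\nu'-\nu$ takes at most $((3k+1)m+D)^k$ values. Letting $m\to\infty$, we see that some integer translate of $V$ has $M\ge n/(3k+1)^k$ points in $P(\N)^k$. List these points as in the lemma, and pick $\beta_0,\dots,\beta_{M-1}\in B$ with logarithms in the corresponding cubes. By \eqref{sep},
\[
\max_c\beta_j^c/\beta_i^c\ge(e^2/2)^k(j-i)>3k(j-i)\qquad(i<j).
\]

\step{Choice of the tariffs}
Put $\sigma=(s_+-s_-)/M$, $s_i=s_-+i\sigma$, $u_i=0$ and $y_i^c=\sigma/(2k\beta_i^c)$. For $i<j$,
\[
(\beta_j-\beta_i)\cdot y_i>\frac{\sigma}{2k}\big(3k(j-i)-k\big)\ge\sigma(j-i).
\]
Since $\beta_i\cdot y_i=\sigma/2$, Proposition \ref{tariff} gives $\ell\le2\sigma$ almost surely. This proves the upper bound, with a density if $B$ is open.

\step{Two agents with comparable aversions}
Fix any population and mechanism. Choose $I=[r_0,r_1]$ with $0<r_0<r_1\le2r_0$, and a set $U$ of directions of positive measure, such that $q_\omega(r)\ge q_0>0$ on $I\times U$. These choices depend only on $f$. For agents $(r\omega,\beta)$ and $(r'\omega,\beta')$ with $r<r'$ and $\beta'\le e\beta$, condition \eqref{IC} gives
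\begin{equation}\label{pair0}
(r'-r)\,\omega\cdot x\le w'+2\beta\cdot y .
\end{equation}
We have $\omega\cdot x\ge r-|r\omega-x|$ and $(r'-r)|r\omega-x|\le|r\omega-x|^2+\frac14(r'-r)^2$. If $r,r'\in I$, we deduce from \eqref{loss} that
\begin{equation}\label{pair}
\tfrac34r_0(r'-r)\le\ell'+2\ell .
\end{equation}

\step{Counting}
Let $n=n(B)<\infty$ and $\eta=|I|/(2n)$. For $\omega\in U$ and $\tau\in(0,\eta)$, consider the $2n$ tastes $\theta_j=(r_0+\tau+j\eta)\omega$, $0\le j<2n$. Draw aversions $\beta_j$ with laws $h_{\theta_j}$, under any coupling. Their logarithms occupy at most $n$ unit cubes. In each cube, link each agent to the next one. There are at least $n$ links, and each agent is at most once a lower end and at most once an upper end. Summing \eqref{pair} gives $3\sum_j\ell_j\ge\frac34nr_0\eta$, that is, $\sum_j\ell_j\ge r_0|I|/8$. Take expectations and integrate in $\tau$ and $\omega$:
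\[
\int\ell\,dh\ge\frac{q_0|U|r_0|I|^2}{16\,n}=:\frac{K_f}{n}.\qedhere
\]
\end{proof}

In the examples of \cite{LS}, low types are the less averse ones. When $k\ge2$, a monotone dependence of this kind cannot reach the order $L^{-k}$. For scalar tastes bounded away from zero, neither can a population that fills the logarithmic cube evenly, without gaps.

\begin{prop}\label{need}
Let $h$ be a population on $\Omega\times B_L$.

(i) If $h_{r\omega}$ is stochastically nondecreasing in $r$ for every $\omega$, then $\Delta(h)\ge K_f/(kL+1)$.

(ii) If $d=1$, $\inf\Omega>0$ and $\log\beta$ is uniform on $[0,L]^k$, then $\Delta(h)\ge K_f'\,2^{-k}/(L+1)$, where $K'_f>0$ depends only on $f$.
\end{prop}

\begin{proof}
(i) By Strassen's theorem \cite{St}, two stochastically ordered laws on $\R^k$ have an almost surely ordered coupling. Gluing such couplings, we may take $\beta_0\le\beta_1\le\cdots$ in the counting step above. A nondecreasing sequence in $[0,L]^k$ meets at most $k\lfloor L\rfloor+1$ unit cubes, so that step applies with this value of $n$.

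(ii) Write $\Omega=(\theta_-,\theta_+)$. Consider two agents with $\theta<\theta'$ and $|\log\beta-\log\beta'|_\infty\le1$. If $x\ge\theta_-/2$ we use \eqref{pair0}, and otherwise $\ell\ge\theta_-^2/8$. In both cases $|\theta'-\theta|\le D(\ell+\ell')$ with $D=8\theta_+/\theta_-^2$.

Let $z,z'$ be independent and uniform on $[0,L]^k$, let $n=\lceil L\rceil$, and put $z_j=z+\frac jn(z'-z)$. The density of $z_j$ is at most $2^k$ times the uniform one. Given $z$ and $z'$, draw the $\theta_j$ independently from the laws of $\theta$ given $\log\beta=z_j$. Summing along the chain gives
\[
\mathbb E|\theta_n-\theta_0|\le2^{k+1}Dn\int\ell\,dh .
\]
Since $\theta_0$ and $\theta_n$ are independent with density $f$, the left side is a positive number depending only on $f$.
\end{proof}

\section{The exact constant: the $1D$ case}\label{oneD}

We now prove Theorem \ref{sharp} for $d=1$. The intermediate results are stated for every $d$, for use in the next section.

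The constant comes from a finite model problem. Let $N=N_L=\lceil L^{k+1}\rceil$. A \emph{ladder of width $L$} is a sequence $(\beta_j,y_j,u_j)\in B_L\times\R^k_+\times\R_+$, $0\le j<N$, such that
\begin{equation}\label{ladder}
u_j-u_i+(\beta_j-\beta_i)\cdot y_i\ge\frac{j-i}{N}\qquad(i<j).
\end{equation}
Its \emph{cost} is the mean of the numbers $\ell_j=u_j+\beta_j\cdot y_j$. Let $E(L)$ be the infimum of the cost, and define
\[
\zeta_k=\liminf_{L\to\infty}L^kE(L).
\]
We will see after Proposition \ref{ray} that $\zeta_k$ is finite.

\begin{prop}\label{const}
We have $\zeta_k\ge\frac14(k/e)^k$ and $\zeta_1=1$.
\end{prop}

\begin{proof}
Partition $[0,L]^k$ into $M=\lceil L/k\rceil^k$ cubes of side at most $k$. If $\log\beta_i$ and $\log\beta_j$ lie in the same cube and $i<j$, then \eqref{ladder} gives $(j-i)/N\le e^k(\ell_i+\ell_j)$. Among $p$ indices one can form $\lfloor p/2\rfloor$ disjoint pairs with $j-i\ge\lceil p/2\rceil$. So a cube with $p$ indices contributes at least $e^{-k}(p^2-1)/(4N)$ to $\sum_j\ell_j$. By the Cauchy--Schwarz inequality,
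\[
E(L)\ge\tfrac14e^{-k}\big(1/M-M/N^2\big),
\]
and the first claim follows.

Let now $k=1$. The choice $\beta_j=e^{jL/N}$, $y_j=1/(L\beta_j)$, $u_j=0$ is a ladder of cost $1/L$, so $\zeta_1\le1$.

Conversely, take a ladder of cost $E\le1$. Put $\eps=1/N$, $t_j=j/N-\ell_j$ and $T(s)=\max\{t_j:j/N\le s\}$. Then $T(s)\le s$ and $\int_0^1(s-T)\,ds\le E+\eps$. Records are defined as in Proposition \ref{tariff}. For consecutive records $i<j$, condition \eqref{ladder} gives $0<t_j-t_i\le\beta_j(y_i-y_j)$. Since $\ell_j+\eps\ge\beta_j(y_j+\eps e^{-L})$,
\[
\frac{j/N-t_i+\eps}{j/N-t_j+\eps}=1+\frac{t_j-t_i}{\ell_j+\eps}
\le\frac{y_i+\eps e^{-L}}{y_j+\eps e^{-L}} .
\]
We integrate over the intervals where $T$ is constant. The product of these ratios telescopes, and
\[
\int_0^1\frac{ds}{s-T(s)+\eps}
\le\log\frac{1-\max_jt_j+\eps}{\ell_0+\eps}
+\log\frac{y_0+\eps e^{-L}}{\eps e^{-L}}
\le L+\log(1+2N).
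\]
The last step uses $y_0\le\ell_0$ and $\max_jt_j\ge-E\ge-1$. Jensen's inequality gives $E+2/N\ge1/(L+\log(1+2N))$. As $N=\lceil L^2\rceil$, we get $\zeta_1\ge1$.
\end{proof}

Every mechanism contains ladders, which we extract by sampling.

\begin{lem}\label{sample}
Fix a mechanism and a direction $\omega$. Let $\mu$ be a measure of mass $p$ on the agents $(r\omega,\beta)$, whose $r$-marginal has density at most $a$. Suppose that, $\mu$-almost everywhere, $\omega\cdot x\ge\xi>0$ and $\log\beta$ lies in a fixed translate of $[0,L']^k$. Then
\[
\int\ell\,d\mu\ge E(L')\,\xi p^2/a .
\]
\end{lem}

\begin{proof}
Assume $p>0$ and put $N=N_{L'}$. Let $R$ be the quantile function of $r$ under $\mu/p$. Draw $\tau$ uniformly in $(0,1/N)$, put $r_j=R(\tau+j/N)$, and draw $\beta_j$ from the conditional law given $r_j$. For $i<j$, the density bound gives $r_j-r_i\ge p(j-i)/(aN)$. With $\sigma=\xi p/a$, condition \eqref{IC} yields almost surely
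\[
w_j-w_i+(\beta_j-\beta_i)\cdot y_i\ge\sigma(j-i)/N .
\]
After a change of units, $(\beta_j,y_j/\sigma,w_j/\sigma)$ is a ladder of width $L'$. The mean loss of the $N$ sampled agents is therefore at least $\sigma E(L')$. Its expectation is $p^{-1}\int\ell\,d\mu$.
\end{proof}

The next point is that different parts of a ray can share only a negligible part of the aversions.

\begin{prop}\label{ray}
For each $L$ in a sequence tending to infinity, take a population and a mechanism on $\Omega\times B_L$. For every direction $\omega$ whose ray meets $\Omega$,
\[
\liminf L^k\int\ell\,d\mu_\omega\ge\zeta_k\Big(\int\sqrt{rq_\omega(r)}\,dr\Big)^2 .
\]
\end{prop}

\begin{proof}
We may assume that the left side is a finite limit. Choose disjoint compact intervals $I_1<\dots<I_n$ in $\{r:r\omega\in\Omega\}$, and let $g$ be the smallest gap between them. Put
\[
p_i=\int_{I_i}q_\omega,\qquad a_i=\max_{I_i}q_\omega,\qquad
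\xi_i=\min I_i-\sqrt{2\delta},
\]
where $\delta>0$ is so small that $g\xi_1>\delta$. Call an agent \emph{good} if $\ell\le\delta$. Good agents in $I_i$ have $\omega\cdot x\ge\xi_i$, and their mass tends to $p_i$ by Markov's inequality. If $(r\omega,\beta)$ and $(r'\omega,\beta')$ are good, with $r\in I_i$, $r'\in I_{i'}$ and $i<i'$, then
\begin{equation}\label{notle}
\beta'\not\le\beta ,
\end{equation}
since otherwise \eqref{IC} would give $w'\ge g\xi_1>\delta$.

Partition $[0,L]^k$ into $m^k$ cubes of side $L/m$. Say that $(i,Q)$ is \emph{occupied} if some good agent has $r\in I_i$ and $\log\beta\in Q$. Let $p_{i,Q}$ be the mass of these agents. The cubes form at most $km^{k-1}$ diagonals in the direction $(1,\dots,1)$. Along a diagonal, every point of a later cube dominates every point of an earlier one. By \eqref{notle}, the occupied pairs on a diagonal thus have distinct values of $i$ plus the position of $Q$. Their number is at most $n$ plus the number of cubes on the diagonal. In all, at most $m^k+nkm^{k-1}$ pairs are occupied.

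Apply Lemma \ref{sample} to each occupied pair, and then the Cauchy--Schwarz inequality:
\[
\int\ell\,d\mu_\omega\ge\frac{E(L/m)}{m^k+nkm^{k-1}}
\Big(\sum_{i,Q}p_{i,Q}\sqrt{\xi_i/a_i}\Big)^2 .
\]
Multiply by $L^k$ and let $L\to\infty$, $m\to\infty$ and $\delta\to0$, in this order. We obtain the lower bound $\zeta_k\big(\sum_ip_i\sqrt{(\min I_i)/a_i}\big)^2$. As the intervals become short and exhaust the ray, the sum tends to $\int\sqrt{rq_\omega}\,dr$.
\end{proof}

For $d=1$ this is the lower bound of Theorem \ref{sharp}. Take in particular $f(\theta)=\theta$ on $(1,\sqrt3)$, for which $H(f)=s_+-s_-=1$. Since $n(B_L)\ge L^k$, Theorem \ref{cover} then gives $\zeta_k\le2(3k+1)^k$.

For the matching example, we join many copies of one nearly optimal ladder in the order of Lemma \ref{order}.

\begin{prop}\label{glue}
For every $d$ and $k$, $\limsup L^k\Delta(B_L)\le\zeta_kH(f)$, even if only populations with a density are allowed.
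\end{prop}

\begin{proof}
Fix $\eps\in(0,1)$ and a $C^1$ map $G$ from $[s_-,s_+]$ onto $[0,1]$ with $G'>0$. Put $D=\max G'/\min G'$. For arbitrarily large $L_0$ there is a ladder $(\beta_j,y_j,u_j)$ of width $L_0$ and cost $E\le(\zeta_k+\eps)L_0^{-k}\le1$. Put $N=N_{L_0}$ and $\eta=\eps/(kN)$. Let $\gamma$ be the least integer with
\begin{equation}\label{gamma}
2^{-k}e^{\gamma-L_0}\eta>2D+2N+1 .
\end{equation}
Then $L_0<\gamma\le L_0+O(\log L_0)$, for fixed $k$, $\eps$ and $G$.

\step{Construction}
For large $L$, put $m=\lfloor L/(\gamma+k)\rfloor$ and $M=m^k$. List $P(\{0,\dots,m-1\})^k$ as $\nu_0,\dots,\nu_{M-1}$ by Lemma \ref{order}. Let $b_i=G^{-1}(i/M)$ and $\sigma_i=b_{i+1}-b_i$, so that $\sigma_{i'}\le D\sigma_i$ for all $i,i'$. For $0\le i<M$ and $0\le j<N$, in lexicographic order, define
\begin{align*}
s_{ij}&=b_i+\sigma_ij/N, & u_{ij}&=(1+\eps)\sigma_iu_j,\\
\beta_{ij}^c&=e^{1+\nu_i^c}\beta_j^c, &
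y_{ij}^c&=\sigma_i\big((1+\eps)\beta_j^cy_j^c+\eta\big)/\beta_{ij}^c .
\end{align*}
The $\beta_{ij}$ are interior to $B_L$, because $1+(\gamma+k)(m-1)+L_0<L$. Since $\ell_j\le NE\le N$,
\begin{equation}\label{lij}
u_{ij}+\beta_{ij}\cdot y_{ij}=\sigma_i\big((1+\eps)\ell_j+\eps/N\big)\le\sigma_i(2N+1).
\end{equation}

\step{Verification of \eqref{down}}
For $(i,j)$ and $(i,j')$ with $j<j'$, condition \eqref{ladder} shows that the left side of \eqref{down} is strictly larger than
\[
\sigma_i\big((1+\eps)(j'-j)/N-k\eta\big)\ge\sigma_i(j'-j)/N=s_{ij'}-s_{ij}.
\]
For $(i,j)$ and $(i',j')$ with $i<i'$, it is at least $\beta_{i'j'}\cdot y_{ij}-\sigma_i(2N+1)$, by \eqref{lij}. Keep only the coordinate given by \eqref{sep}, and use $\beta^c_{j'}/\beta^c_j\ge e^{-L_0}$ and \eqref{gamma}. The left side is then at least
\[
\sigma_i\big(2^{-k}e^{\gamma-L_0}\eta\,(i'-i)-2N-1\big)
>2D\sigma_i(i'-i)\ge b_{i'+1}-b_i\ge s_{i'j'}-s_{ij}.
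\]

\step{The loss}
Let $\varphi_M$ equal $M\sigma_i((1+\eps)\ell_j+2/N)$ on $[s_{ij},s_{ij}+\sigma_i/N)$. Proposition \ref{tariff} and \eqref{lij} give a population with a density such that $M\Delta(h)\le\int\varphi_M\rho$. The functions $\varphi_M$ are bounded uniformly in $M$. The mean of $\varphi_M$ on $[b_i,b_{i+1}]$ is $M\sigma_i((1+\eps)E+2/N)$, and $M\sigma_i$ is a value of $1/G'$ on this interval. Hence $\varphi_M$ converges weakly-$*$ in $L^\infty$ to $((1+\eps)E+2/N)/G'$, and
\[
\limsup_{L\to\infty}L^k\Delta(B_L)\le(\gamma+k)^k\Big((1+\eps)E+\frac2N\Big)\int\frac{\rho}{G'} .
\]
Letting $L_0\to\infty$ and then $\eps\to0$ gives the bound $\zeta_k\int\rho/G'$. Finally take $G'=\psi/\int\psi$, where the continuous function $\psi\ge\delta$ approaches $\sqrt\rho+\delta$ in $L^1$ and almost everywhere. By dominated convergence, and then letting $\delta\to0$, we get $\inf_G\int\rho/G'\le H(f)$.
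\end{proof}

\section{The multidimensional case}\label{multiD}

Integrating Proposition \ref{ray} over the directions, with Fatou's lemma, gives $\liminf L^k\Delta(B_L)\ge\zeta_kH_0(f)$ for every $d$. This bound lets each ray divide the aversions among its agents in its own way. With a single undesirable quality, the incentive constraints between rays force a common division. The next proposition uses this to complete the proof of Theorem \ref{sharp}.

\begin{prop}
If $k=1$, then $\liminf L\Delta(B_L)\ge H(f)$ for every $d$.
\end{prop}

\begin{proof}
Take populations $h_L$ and mechanisms along a sequence $L\to\infty$ such that $L\int\ell\,dh_L$ has a finite limit $\Lambda$. We must show that $\Lambda\ge H(f)$. Put $z=(\log\beta)/L$. Along a subsequence, the laws of $(\theta,z)$ converge weakly to a measure $\pi$ on $\overline\Omega\times[0,1]$. Its support $\Gamma$ projects onto $\overline\Omega$, since $f>0$.

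\step{In the limit, aversion increases with the surplus}
Let $(\theta,z),(\theta',z')\in\Gamma$ with $\theta,\theta'\in\Omega$. We first show that
\begin{equation}\label{local}
\theta\cdot(\theta'-\theta)>0\quad\Longrightarrow\quad z'\ge z .
\end{equation}
Neighbourhoods of these two points have mass bounded away from zero for large $L$, while $h_L(\ell>\delta)\to0$ for each $\delta>0$. So for large $L$ there are agents arbitrarily close to the two points, with arbitrarily small losses. By \eqref{loss}, the first buys an $x$ close to $\theta$, and the second has a rent $w'$ close to $0$. If $z'<z$, the second is less averse, and \eqref{IC} gives $0\ge(\theta'-\theta)\cdot\theta$ in the limit. This proves \eqref{local}.

Suppose now only that $|\theta|<|\theta'|$. Join $\theta$ to $\theta'$ by the smooth curve
\[
\theta_i(\tau)=\sqrt{(1-\tau)\theta_i^2+\tau\theta_i'^2},\qquad1\le i\le d,\quad0\le\tau\le1 .
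\]
It stays in the rectangle $\Omega$, and $\theta(\tau)\cdot\dot\theta(\tau)=\frac12(|\theta'|^2-|\theta|^2)>0$. Consecutive points of a fine subdivision therefore satisfy the hypothesis of \eqref{local}. Each is the projection of a point of $\Gamma$, so again $z'\ge z$.

\step{Division into shells}
Choose $r_0<\dots<r_n$ in the range of $|\theta|$ on $\Omega$, and put
\[
z_i=\sup\{z:(\theta,z)\in\Gamma,\ \theta\in\Omega,\ |\theta|<r_i\}.
\]
By the previous step, $z_{i-1}\le z\le z_i$ holds $\pi$-almost everywhere on the shell $r_{i-1}\le|\theta|\le r_i$. Fix a small $\delta>0$. Call an agent of this shell \emph{good} if $\ell\le\delta$ and $z\in(z_{i-1}-\delta,z_i+\delta)$. The set of points of the shell where the second condition fails is closed and $\pi$-null. So the mass of the agents of the shell who are not good tends to zero.

Let $p_i(\omega)$ and $a_i(\omega)$ be the integral and the supremum of $q_\omega$ on $[r_{i-1},r_i]$. Let $p_{i,L}(\omega)\le p_i(\omega)$ be the $\mu_\omega$-mass of the good agents of the shell. We have $\int(p_i-p_{i,L})\,d\omega\to0$ and, reading $0/0$ as $0$,
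\[
0\le(p_i^2-p_{i,L}^2)/a_i\le2(r_i-r_{i-1})(p_i-p_{i,L}).
\]
Apply Lemma \ref{sample} to the good agents of each ray and shell, with $L'=(z_i-z_{i-1}+2\delta)L$. Since $\zeta_1=1$, we obtain
\[
\Lambda\ge\sum_{i=1}^n\frac{r_{i-1}-\sqrt{2\delta}}{z_i-z_{i-1}+2\delta}\int\frac{p_i^2}{a_i}\,d\omega .
\]

\step{Conclusion}
The denominators add up to at most $1+2n\delta$. Using the Cauchy--Schwarz inequality and letting $\delta\to0$, we get
\[
\sqrt\Lambda\ge\sum_{i=1}^n(r_i-r_{i-1})
\Big(r_{i-1}\int\frac{p_i^2}{a_i(r_i-r_{i-1})^2}\,d\omega\Big)^{1/2}.
\]
Refine the subdivision so that it exhausts the range of $|\theta|$. If $r\omega\in\Omega$ and $i$ is the index of the interval containing $r$, the integrand tends to $q_\omega(r)$ by continuity. Two applications of Fatou's lemma give
\[
\sqrt\Lambda\ge\int\Big(r\int q_\omega(r)\,d\omega\Big)^{1/2}dr=\int\sqrt{\rho(s)}\,ds .\qedhere
\]
\end{proof}

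\section{Summary and conclusions}\label{concl}

We have measured how far the examples of \cite{LS} can be improved, for linear utilities, a quadratic cost and a positive continuous density of tastes on a rectangle. The smallest loss is comparable to the reciprocal of the covering number of the aversions on a logarithmic scale. In particular, the first best can be approached exactly when $\log B$ is unbounded. This is so in the costless model of \cite{LS}. The conclusion is fragile, however: a small marginal cost $\lambda$ for the undesirable quality already forces a loss of $(H(f)+o(1))/\log(1/\lambda)$.

On the cubes $B_L$, the exponent of the smallest loss is the number of undesirable qualities, whatever the dimension of tastes. Monotone dependence cannot benefit from this. With two or more qualities, the best order requires populations in which aversion fails to increase with taste.

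Two questions remain open. We have no closed form for $\zeta_k$ when $k\ge2$. When both $d\ge2$ and $k\ge2$, we know the order of the loss, but we only place its coefficient between $\zeta_kH_0(f)$ and $\zeta_kH(f)$. The argument of Section \ref{multiD} does not extend to this case, because the relation \eqref{notle} is no longer transitive.

\end{document}
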